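# Breakdown point bounds with missing data that do not depend on the regression estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** When responses are missing at random and follow a regression model with independent errors, their distribution can be estimated from observed responses, fitted values and residuals. Statti, Sued and Yohai (2018) bounded the breakdown point of the resulting plug-in estimators from below. Their bound never exceeds the breakdown point of the regression fit, which is nearly zero for equivariant fits when some covariate is a rare indicator. We remove this dependence with a modification that, under mild conditions, leaves the estimator asymptotically unchanged at the model. As in their work, outliers may affect covariates and responses but not missingness indicators. Under an overlap condition we obtain explicit bounds, valid for every regression function, design and regression estimator. With responses missing completely at random, the median has asymptotic breakdown point above 0.19. In the linear model with nonzero slope, no overlap is needed: for every design that identifies the slope, the estimated quantiles have the largest asymptotic breakdown point allowed by Fisher consistency, apart from extreme orders excluded by a tuning constant.

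**Keywords:** Breakdown point; categorical covariates; Fisher consistency; missing at random; quantiles.

**Mathematics Subject Classification:** 62F35

## 1. Introduction

Incomplete samples are usually completed with the help of a model, and outliers then act twice: as atypical values, and through the fit used to impute other values. This article studies how far the second effect can be contained.

Let $y$ be a response, $\mathbf x\in\mathbb R^p$ a vector of covariates that is always recorded, and $a$ the indicator that $y$ is observed. We wish to estimate $T(F_0)$, where $F_0$ is the distribution of $y$ and $T$ is a functional such as the median. We work with the model

$$y=g(\mathbf x,\boldsymbol\beta_0)+u,\qquad u\text{ independent of }(\mathbf x,a),\tag{1}$$

under which the responses are missing at random in the sense of Rubin (1976). The distribution of $u$ is unspecified.

Müller (2009) estimated expectations in this setting by adding residuals to fitted values. Sued and Yohai (2013) combined that device with a robust fit, and proved that the finite sample breakdown point (FSBP) is at least $\min(\varepsilon_1,1-\sqrt{1-\varepsilon_2})$. Here $\varepsilon_1$ is the FSBP of the regression estimator and $\varepsilon_2$ is the uniform asymptotic breakdown point (UABP) of $T$. Statti, Sued and Yohai (2018), hereafter SSY, imputed only the missing responses. Their Theorem 4 raises the bound to

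$$\min(\varepsilon_1,\varepsilon_3),\qquad\text{where }(1-\varepsilon_3)(1-\delta\varepsilon_3)=1-\varepsilon_2,\quad 0\le\varepsilon_3\le1,\tag{2}$$

and $\delta$ is the missing fraction. Robust procedures that also use the propensity score were developed by Molina et al. (2017), Bianco et al. (2020) and Cantoni and de Luna (2020). We know of no published improvement of (2).

The term $\varepsilon_1$ is a serious restriction. If a proportion $c$ of the complete cases have covariates on one hyperplane, an equivariant linear regression functional has breakdown point at most $(1-c)/2$; see Müller (1995), Mili and Coakley (1996) and Sued and Yohai (2013). One indicator with frequency 5% therefore reduces (2) to about 0.025. Indicators are common: four of the seven covariates in the real data example of SSY are binary.

We propose to check the imputation rule on the complete cases, and to allow distant imputations only to the extent that the check succeeds. For functionals whose UABP exceeds an arbitrarily small tuning constant, we obtain the following results, whichever regression estimator is used.

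* Under an overlap condition on the covariates, there are explicit lower bounds free of $\varepsilon_1$, for any $g$ and any design. For quantiles under a bounded density ratio, the bound is sharp (Theorem 2 and Corollary 2).
* In the linear model with $\boldsymbol\beta_0\ne\mathbf 0$, we determine for each design the largest breakdown point of a Fisher consistent functional for a quantile. The proposed estimator attains it (Theorem 3).
* In the linear model, $\varepsilon_1$ in (2) can be replaced by $1/2$ if no hyperplane holds more than a quarter of the complete cases. Otherwise it can be replaced by $2\sqrt c(1-\sqrt c)$, where $c$ is the largest such proportion. This exceeds $(1-c)/2$ for $0<c<1$, and it holds even with least squares (Corollary 1).

Several ingredients come from elsewhere. The check is a smoothed version of the conditional Kolmogorov statistic of Andrews (1997). Restricting the distance between an estimator and a safer one goes back to Efron and Morris (1971), and a cutoff that disappears at the model was used by Gervini and Yohai (2002). Bounding breakdown by means of nearby model distributions is standard; see Donoho and Liu (1988) and He and Simpson (1993). The proof of Theorem 3 separates mass into clusters in the manner of Lions (1984).

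Sec. 2 defines the estimator and Sec. 3 gives its asymptotic properties. The breakdown results are stated in Sec. 4 and compared numerically in Sec. 5. Sec. 6 concludes, and the Appendix contains the proofs.

## 2. Estimating the response distribution

We describe a distribution of the observed data by a triple $Q=(\eta,Q_1,Q_0)$. Here $\eta=\mathrm P(a=1)\in(0,1)$, $Q_1$ is the law of $(\mathbf x,y)$ given $a=1$, and $Q_0$ is the law of $\mathbf x$ given $a=0$. We put $\delta=1-\eta$. A sample of size $n$ with $m$ complete cases defines an empirical triple with $\eta=m/n$.

We call $Q$ a *model distribution* if it arises from (1) and, for each $\boldsymbol\beta\ne\boldsymbol\beta_0$, the difference $g(\mathbf x,\boldsymbol\beta)-g(\mathbf x,\boldsymbol\beta_0)$ is not $Q_1$-almost surely constant. Any intercept is thus part of $u$. A model distribution determines $F_0$, which we then denote by $F_0(Q)$.

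Let $\boldsymbol\beta(Q)$ be any regression functional and write $h(\mathbf x)=g(\mathbf x,\boldsymbol\beta(Q))$. Let $F_{\rm obs}$ and $K$ be the laws of $y$ and of $y-h(\mathbf x)$ under $Q_1$. Let $F_{\rm imp}$ be the law of $h(\mathbf x)+U$, where $\mathbf x\sim Q_0$ and $U\sim K$ are independent. The estimator $\widehat F_n$ of SSY is the value at the empirical triple of

$$F_Q=\eta F_{\rm obs}+\delta F_{\rm imp}.$$

Let $\mu$ be the median of $y$ and $s$ the median of $|y-\mu|$ under $Q_1$, with midpoints taken in case of nonuniqueness. Take independent $(\mathbf x,y)\sim Q_1$, $U\sim K$, and $V,V'$ uniform on $[-s,s]$. Put $H=h(\mathbf x)+V$ and define

$$D=\sup_{J,J'}\left|\mathrm P(H\in J,\ y+V'\in J')-\mathrm P(H\in J,\ h(\mathbf x)+U+V'\in J')\right|,\tag{3}$$

where $J$ and $J'$ range over all intervals. Thus $D$ compares the observed responses with the values that would have been imputed for them. The variables $V,V'$ only smooth the comparison, and $D$ is a nonrandom function of $Q$.

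Fix a small constant $\alpha\in(0,1/2)$. Let

$$I=[\mu-s/D,\ \mu+s/D],$$

with $I=\mathbb R$ if $D=0$, and let $e=F_{\rm imp}(I^c)$. If $e\le\alpha$, put $F^*_{\rm imp}=F_{\rm imp}$. Otherwise put

$$F^*_{\rm imp}=\frac\alpha eF_{\rm imp}+\Big(1-\frac\alpha e\Big)F^I_{\rm imp},$$

where $F^I_{\rm imp}$ is obtained from $F_{\rm imp}$ by moving each point outside $I$ to the nearer endpoint. We propose

$$F^*_Q=\eta F_{\rm obs}+\delta F^*_{\rm imp}.$$

Its value at the empirical triple is denoted by $F_n^*$, and $T(F_0)$ is estimated by $T(F^*_n)$. By construction,

$$F^*_{\rm imp}(I)\ge1-\alpha,\qquad F^*_Q(J)\ge F_Q(J)\ \text{ for every interval }J\ni\mu.\tag{4}$$

## 3. Asymptotic properties

We use two assumptions from SSY.

**A0.** The function $g$ is continuously differentiable in $\boldsymbol\beta$, and the supremum of the norm of its gradient over some neighborhood of $\boldsymbol\beta_0$ is square integrable.

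**A1.** The regression estimator $\widehat{\boldsymbol\beta}_n$ converges to $\boldsymbol\beta_0$ almost surely.

**Theorem 1.** *(a) If $Q$ is a model distribution and $\boldsymbol\beta(Q)=\boldsymbol\beta_0$, then $F^*_Q=F_0(Q)$.*

*(b) Consider i.i.d. observations from a model distribution. Assume A0, A1, and that the law of $y$ given $a=1$ has no atom of mass $1/2$ or more. Then, almost surely, $F^*_n=\widehat F_n$ for all large $n$.*

Under the conditions of (b), every consistency or asymptotic normality result for $T(\widehat F_n)$, including Theorems 1–3 of SSY, holds for $T(F_n^*)$ with the same limit. The condition on atoms can be dropped by taking $s$ to be a positive constant. All results below then remain valid, with $M\ge s/2$ in Theorem 2 and Lemma 2.

## 4. Breakdown point

Fix a triple $P=(\eta,P_1,G_0)$, which need not follow the model, and let $G_1$ be the law of $\mathbf x$ under $P_1$. Let $\mathcal V_\varepsilon(P)$ be the set of triples $Q=(\eta,Q_1,Q_0)$ whose total variation distances $\sigma=\mathrm{TV}(Q_1,P_1)$ and $\sigma_0=\mathrm{TV}(Q_0,G_0)$ satisfy

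$$\sigma\le\varepsilon,\qquad\eta\sigma+\delta\sigma_0\le\varepsilon.\tag{5}$$

The breakdown point of a real functional $\theta$ at $P$ is the supremum of the $\varepsilon$ for which $\theta$ is bounded on $\mathcal V_\varepsilon(P)$. Throughout, $\varepsilon\in[0,1]$ and $\sup\emptyset=0$.

The FSBP of SSY is defined by replacing at most a fraction $\varepsilon$ of the complete cases and at most a fraction $\varepsilon$ of all cases, with the indicators kept fixed. These replacements satisfy (5), so every lower bound below, applied to an empirical $P$, bounds the FSBP. We use the functional notion because a large FSBP alone can be obtained by truncating at a level that grows with $n$ (Davies and Gather 2005).

The UABP of $T$ is the supremum of the $\varepsilon$ such that, for every $M$, $T$ is bounded on $\{F:F([-M,M])>1-\varepsilon\}$. We write $T_\tau(F)=\inf\{y:F(y)\ge\tau\}$ for the $\tau$-quantile, and $\tau^*=\max(\tau,1-\tau)$.

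### 4.1. General regression functions

The overlap condition is as follows.

**O.** There are $\kappa\ge1$ and $\lambda\ge0$ such that, for every $\boldsymbol\beta$ and every interval $J$,

$$G_0\big(g(\mathbf x,\boldsymbol\beta)\notin J\big)\le\kappa\,G_1\big(g(\mathbf x,\boldsymbol\beta)\notin J\big)+\lambda .$$

If $\mathrm P(a=1\mid\mathbf x)\ge\pi_0>0$, then $G_0\le\kappa G_1$ with $\kappa=\eta(1-\pi_0)/(\delta\pi_0)$, so O holds with $\lambda=0$ for every $g$. If $a$ is independent of $\mathbf x$, we may take $\kappa=1$. For linear $g$, samples from such a population satisfy O with the same $\kappa$ and with $\lambda\to0$ almost surely, because slabs form a Vapnik–Chervonenkis class.

Define

$$\Gamma(\varepsilon)=(1-\varepsilon)\left[\eta+\delta\{1-\lambda-(1+\kappa)\varepsilon-\kappa\varepsilon^2\}_+\right],$$

$$\Gamma^+(\varepsilon)=(1-\varepsilon)\left[\eta+\delta\{1-\lambda-(1+\kappa)\varepsilon\}_+\right].$$

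**Theorem 2.** *Assume O, and let the regression functional be arbitrary. Let $M,d>0$ satisfy $\bar\varepsilon=\varepsilon+P_1(|y|>M)+3d<1/2$, and put $C=27+2/d$. For every $Q\in\mathcal V_\varepsilon(P)$:*

*(a) $F^*_Q([-CM,CM])\ge\min\{\Gamma(\bar\varepsilon),1-\alpha\}$.*

*(b) If $\Gamma^+(\bar\varepsilon)\ge1/2$, each of $(-\infty,CM]$ and $[-CM,\infty)$ has $F_Q^*$-mass at least $\min\{\Gamma^+(\bar\varepsilon),1-\alpha\}$.*

*Consequently, if $T$ has UABP at least $\varepsilon_2\in(\alpha,1/2]$, the breakdown point of $T(F^*_Q)$ at $P$ is at least $\sup\{\varepsilon:\Gamma(\varepsilon)>1-\varepsilon_2\}$. If $\alpha<\tau<1-\alpha$, that of $T_\tau(F_Q^*)$ is at least*

$$\varepsilon_4=\sup\{\varepsilon:\Gamma^+(\varepsilon)>\tau^*\}.\tag{6}$$

The constant $C$ does not depend on $n$, $p$, $g$ or the regression functional.

### 4.2. Linear regression

In this subsection $g(\mathbf x,\boldsymbol\beta)=\boldsymbol\beta^{\rm t}\mathbf x$ with $\boldsymbol\beta\in\mathbb R^p$, and O is not assumed.

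A *configuration* consists of a vector $\boldsymbol\gamma\in\mathbb R^p$, two discrete measures $q,w$ on $\mathbb R$ of mass at most one, and a measure $\nu_0\le G_0$. It is *$\varepsilon$-feasible* if (5) holds for

$$\sigma=1-\sum_z\min\{G_1(\boldsymbol\gamma^{\rm t}\mathbf x=z),\ q(z)w(z)\},\qquad\sigma_0=1-\nu_0(\mathbb R^p).$$

Taking infima over the $\varepsilon$-feasible configurations, define

$$\Lambda(\varepsilon)=\inf\sum_zw(z)\left\{\eta\,q(z)+\delta\,\nu_0(\boldsymbol\gamma^{\rm t}\mathbf x=z)\right\},\tag{7}$$

$$\Lambda^+(\varepsilon)=\inf\sum_zw(z)\left\{\eta\,q((-\infty,z])+\delta\,\nu_0(\boldsymbol\gamma^{\rm t}\mathbf x\le z)\right\}.\tag{8}$$

These functions depend only on $\eta$, $G_1$ and $G_0$. A configuration describes a contamination that drives the slope to infinity along $\boldsymbol\gamma$. A proportion $q(z)$ of the complete cases lie on the hyperplane $\boldsymbol\gamma^{\rm t}\mathbf x=z$, and an error cancels the fitted value there with probability $w(z)$. The measure $\nu_0$ represents the incomplete cases that are left untouched.

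**Theorem 3.** *(a) For every $P$, every regression functional and every $\varepsilon<1/2$,*

$$\lim_{M\to\infty}\ \inf_{Q\in\mathcal V_\varepsilon(P)}F^*_Q([-M,M])\ge\min\{\Lambda(\varepsilon),1-\alpha\}.$$

*(b) Let $P$ be a model distribution with $\boldsymbol\beta_0\neq\mathbf 0$. For every $\varepsilon'>\varepsilon$ and every $M$,*

$$\inf\{F_0(Q)([-M,M]):Q\in\mathcal V_{\varepsilon'}(P)\text{ a model distribution}\}\le\Lambda(\varepsilon).$$

*Both (a) and (b) also hold with $\Lambda^+$ in place of $\Lambda$ and either $(-\infty,M]$ or $[-M,\infty)$ in place of $[-M,M]$.*

*(c) Let $\alpha<\tau<1-\alpha$. At every $P$, the breakdown point of $T_\tau(F^*_Q)$ is at least*

$$\varepsilon^{\rm opt}_\tau=\sup\{\varepsilon:\Lambda^+(\varepsilon)>\tau^*\}.$$

*At every $P$ as in (b), any functional that equals $T_\tau(F_0(Q))$ at all model distributions $Q$ has breakdown point at most $\varepsilon_\tau^{\rm opt}$.*

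The distributions constructed for (b) have finite second moments whenever $P$ does. At such a $P$, the upper bound therefore also covers functionals that are Fisher consistent only under finite second moments, such as those based on least squares.

Let $c$ be the supremum of the $G_1$-masses of affine hyperplanes. Put $\varepsilon_c=1/2$ if $c\le1/4$, and $\varepsilon_c=2\sqrt c(1-\sqrt c)$ otherwise.

**Corollary 1.** *For $\varepsilon<\varepsilon_c$ we have $\Lambda(\varepsilon)=\Lambda^+(\varepsilon)=(1-\varepsilon)(1-\delta\varepsilon)$. Hence, if $T$ has UABP at least $\varepsilon_2\in(\alpha,1/2]$, the breakdown point of $T(F^*_Q)$ is at least $\min(\varepsilon_c,\varepsilon_3)$, for every regression functional.*

For example, if the complete cases have covariates in general position and $m\ge4p$, the FSBP is at least $\varepsilon_3$.

**Corollary 2.** *For every $\eta\in(0,1)$, $\kappa\ge1$ and $\tau\in(\alpha,1-\alpha)$, there is a linear model distribution with $G_0\le\kappa G_1$ at which $\varepsilon_\tau^{\rm opt}$ equals the bound (6) with $\lambda=0$.*

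### 4.3. The unmodified estimator

A weaker bound free of $\varepsilon_1$ holds for the estimator of SSY itself, provided that the fit keeps its residuals concentrated.

**Proposition 1.** *Assume O. Suppose that there are $b\in(0,1)$ and $L<\infty$ such that, for every $Q\in\mathcal V_\varepsilon(P)$, the residual law $K$ gives mass at least $1-b$ to some interval of length $L$. Then*

$$\lim_{M\to\infty}\ \inf_{Q\in\mathcal V_\varepsilon(P)}F_Q([-M,M])\ge\eta(1-\varepsilon)+\delta(1-b)\{1-\lambda-\varepsilon-\kappa(b+\varepsilon)\}.$$

The hypothesis on $K$ holds for linear MM-estimators (Yohai 1987) with bisquare losses $\rho_1\le\rho_0$, when the scale equation has right side $b>\varepsilon$. Indeed, the residual scale is at most the M-scale of the responses, which is bounded on $\mathcal V_\varepsilon(P)$. The mean of $\rho_1$ at the fit is at most $b$, and $\rho_1=1$ beyond a fixed multiple of the scale.

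## 5. Numerical comparison of the bounds

For the median and $\lambda=0$, (6) becomes

$$\varepsilon_4=\max\left\{\frac1{1+\chi+\sqrt{1+\chi^2}},\ 1-\frac1{2\eta}\right\},\qquad\chi=(1+\kappa)\delta .$$

When $\kappa=1$ this exceeds $(3-\sqrt5)/4>0.19$ for every missing fraction. Table 1 gives further values.

**Table 1.** Lower bounds for the median. The second column is the best value of (2) for an equivariant linear fit with an indicator of frequency 5% among the complete cases. The last three columns hold for every design satisfying O with $\lambda=0$.

| $\eta$ | Bound (2) | $\kappa=1$ | $\kappa=2$ | $\kappa=4$ |
|---|---|---|---|---|
| 0.25 | 0.025 | 0.232 | 0.175 | 0.116 |
| 0.50 | 0.025 | 0.293 | 0.232 | 0.161 |
| 0.75 | 0.025 | 0.382 | 0.333 | 0.333 |

For $\eta=1/2$, $\kappa=1$ and $\lambda=0$, Proposition 1 gives the bound 0.125 for the median of SSY with the usual $b=1/2$, and 0.232 with $b=0.232$.

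The modification improves the actual breakdown point, as the following example shows. Let $\delta=0.6$, and let a single binary covariate equal 1 for all incomplete cases and for 10% of the complete ones. Split the latter group into two halves. Form one sample by adding $k$ to the responses in the first half, and another by subtracting $k$ from those in the second.

An equivariant slope differs by $k$ between these samples, so it is unbounded along one of them as $k\to\infty$. The imputations that use residuals with $x=0$ move with the slope and carry mass 0.54. Thus the median of $\widehat F_n$ breaks down at 0.05 for every equivariant fit, while Corollary 1 guarantees 0.097 for the median of $F^*_n$.

Bound (2) itself is retained by $T(F^*_n)$, provided that $\varepsilon_2\le1/2$ and $g(\mathbf x,\cdot)$ is bounded on bounded sets. If fractions $\sigma$ and $\sigma_0$ of the complete and incomplete cases are replaced and the fit stays bounded, the remaining cases give a bounded interval $\widehat F_n$-mass at least $(1-\sigma)\{\eta+\delta(1-\sigma_0)\}$. The claim follows from (4) and Lemmas 1 and 2(i) of the Appendix.

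## 6. Conclusions

The breakdown point of a marginal parameter need not be limited by that of the regression fit. Checking the imputation rule on the complete cases gives bounds for any regression function under overlap, and the optimal breakdown point for quantiles in the linear model with nonzero slope. Under the conditions of Theorem 1 there is no asymptotic cost at the model.

Some limitations remain. The optimum for each design is established only for linear regression, and we do not claim that $\Gamma$ is sharp. As in SSY, breakdown means unboundedness, so implosion of a dispersion estimator is not covered. When the cutoff is active, the imputations are not regression equivariant. Finally, a bounded bias need not be small, so a robust fit is still advisable. We have not studied finite sample performance by simulation.

## Appendix: Proofs

### Proof of Theorem 1

(a) Under $Q_1$, the residual is independent of $h(\mathbf x)$. So $(h(\mathbf x),y)$ and $(h(\mathbf x),h(\mathbf x)+U)$ have the same law. Hence $D=0$ and $F_Q^*=F_Q=F_0(Q)$.

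(b) All statements hold almost surely. By A0, A1 and the mean value theorem,

$$n^{-1}\sum_i|g(\mathbf x_i,\widehat{\boldsymbol\beta}_n)-g(\mathbf x_i,\boldsymbol\beta_0)|\to0.$$

Therefore the sample versions of $F_{\rm imp}$ and of the laws of $(h(\mathbf x),y)$ and $(h(\mathbf x),h(\mathbf x)+U)$ converge weakly to their population versions. By (a), the last two limits coincide.

The condition on atoms gives $t>0$ such that the supremum of the population masses $F_{\rm obs}([z-t,z+t])$ over $z$ is below $1/2$. By the Glivenko–Cantelli theorem, $s\ge t$ eventually and $\mu$ is bounded.

The probabilities in (3) are integrals of the functions $(z,z')\mapsto\mathrm P(z+V\in J)\,\mathrm P(z'+V'\in J')$. These are bounded by one and have Lipschitz constant $1/(2s)$ in each variable. Weak convergence is uniform over bounded, uniformly Lipschitz classes, so $D\to0$. Thus $I$ eventually contains any given compact set. By tightness $e\to0$, and so $e\le\alpha$ eventually. ∎

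### Two lemmas

**Lemma 1.** *If $\sigma,\sigma_0\ge0$ satisfy (5) and $0\le t\le1-\varepsilon$, then*

$$(1-\sigma)\{\eta+\delta(1-\sigma_0-t)\}\ge(1-\varepsilon)\{\eta+\delta(1-\varepsilon-t)\}.$$

*Proof.* Let $E=\eta+\delta(1-\varepsilon-t)\ge\eta$. By (5), $\delta\sigma_0\le\delta\varepsilon+\eta(\varepsilon-\sigma)$. So the left side is at least

$$(1-\sigma)\{E-\eta(\varepsilon-\sigma)\}\ge(1-\sigma)E-E(\varepsilon-\sigma)=(1-\varepsilon)E.\qquad∎$$

**Lemma 2.** *Let $Q\in\mathcal V_\varepsilon(P)$ and $\xi=P_1(|y|>M)$, with $\varepsilon+\xi<1/2$.*

*(i) $|\mu|\le M$ and $s\le2M$.*

*(ii) If $D\ge d>0$, the set $\{|y|\le(1+2/d)M\}$ has $F_Q^*$-mass at least $\min(1-\varepsilon-\xi,1-\alpha)$.*

*(iii) Let $f(t)=K([-t-7M,-t+7M])$. For every interval $J$,*

$$\mathrm P(H\in J,\ |y|\le M)\le\mathrm E[f(H)\mathbf 1(H\in J)]+D.$$

*Proof.* We have $F_{\rm obs}([-M,M])\ge1-\varepsilon-\xi>1/2$, which gives (i). The set in (ii) contains both $[-M,M]$ and $I$, so (4) gives (ii).

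For (iii), $|y|\le M$ implies $|y+V'|\le M+s$. By (3), the left side is therefore at most $D+\mathrm P(H\in J,\ |h(\mathbf x)+U+V'|\le M+s)$. On the last event, $|H+U|\le M+3s\le7M$. Since $U$ is independent of $H$, (iii) follows. ∎

### Proof of Theorem 2

If $D\ge d$, apply Lemma 2(ii) and $\Gamma(\bar\varepsilon)\le\Gamma^+(\bar\varepsilon)\le1-\bar\varepsilon$. Assume then that $D<d$. By (4) and Lemma 2(i), it suffices to prove the bounds for $F_Q$. In this proof we put

$$\sigma=\mathrm{TV}(Q_1,P_1)+P_1(|y|>M)+3d,\qquad\sigma_0=\mathrm{TV}(Q_0,G_0).$$

These numbers satisfy (5) with $\bar\varepsilon$ in place of $\varepsilon$. The observed responses alone give $F_Q([-M,M])\ge\eta(1-\sigma)$. This proves (a) or (b) when the corresponding positive part vanishes, so we assume that it does not.

Let $\nu$ be the restriction of the common part $Q_1\wedge P_1$ to $\{|y|\le M\}$. Its mass $r$ is at least $1-\sigma+3d$. For $B\subset\mathbb R$, let $\nu[B]$ be the $\nu$-mass of $\{h(\mathbf x)+V\in B\}$, averaged over $V$. Define $G_1[B]$ and $Q_0[B]$ in the same way.

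Since $\nu\le P_1$, we have $G_1[B]\le\nu[B]+\sigma-3d$. Averaging O over $V$ then gives, for every interval $J$,

$$Q_0[J]\ge1-\sigma_0-\lambda-\kappa(\sigma-3d+\nu[J^c]).\tag{9}$$

Since $\nu\le Q_1$, the bound in Lemma 2(iii) applies to $\nu[J]$.

Put $N=7M$. The function $f$ is upper semicontinuous and vanishes at infinity, so it attains its maximum $w$ at some $t_0$. Lemma 2(iii) with $J=\mathbb R$ gives $w\ge1-\sigma>1/2$.

Let $J_0=[t_0-2N,t_0+2N]$ and $\omega=\mathrm P(H\notin J_0)$. For $t\notin J_0$, the intervals defining $f(t)$ and $f(t_0)$ are disjoint, so $f(t)\le1-w$. Hence

$$\nu[J_0]\le(1-\omega)w+d,\qquad\nu[J_0^c]\le\omega(1-w)+2d.\tag{10}$$

Adding these gives $1-\sigma\le w-\omega(2w-1)$. On the other hand, $w-\sigma(2w-1)=\sigma+w(1-2\sigma)\le1-\sigma$. Therefore $\omega\le\sigma$.

(a) By (10), $\nu[J_0^c]\le\bar\varepsilon^2+2d$. So (9) gives $Q_0[J_0]\ge1-\sigma_0-t$, with $t=\lambda+\kappa\bar\varepsilon+\kappa\bar\varepsilon^2$. If $h(\mathbf x)+V\in J_0$ and $|U+t_0|\le N$, then $|h(\mathbf x)+U|\le3N+s\le27M$. Thus

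$$F_Q([-27M,27M])\ge\eta(1-\sigma)+\delta wQ_0[J_0]\ge(1-\sigma)\{\eta+\delta(1-\sigma_0-t)\},$$

and Lemma 1 gives (a).

(b) Let $J_1=(-\infty,t_0+2N]$, $\omega_1=\mathrm P(H\notin J_1)\le\sigma$ and $v=K((-\infty,-t_0-N))$. On $J_1^c$ we have $f\le v$, so

$$\nu[J_1]\le(1-\omega_1)w+d,\qquad\nu[J_1^c]\le\bar\varepsilon v+d.\tag{11}$$

The event $U\le N-t_0$ has probability $w+v\le1$. Together with $h(\mathbf x)+V\in J_1$, it implies $h(\mathbf x)+U\le3N+s$. By (3),

$$\mathrm P(H\in J_1,\ y+V'\le3N+2s)\ge(1-\omega_1)(w+v)-d.$$

On this event $y\le3N+3s\le27M$. The disjoint event $\{H\notin J_1,\ |y|\le M\}$ has probability at least $r-\nu[J_1]$. Using (11), we get

$$F_{\rm obs}((-\infty,27M])\ge r-2d+(1-\omega_1)v\ge(1-\sigma)(1+v).$$

Now put $t=\lambda+\kappa\bar\varepsilon$ and $A=1-\sigma_0-t$. We claim that

$$F_Q((-\infty,27M])\ge(1-\sigma)(\eta+\delta A).\tag{12}$$

If $A<0$, the observed responses suffice. If $A\ge0$, then (9) and (11) give

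$$F_{\rm imp}((-\infty,27M])\ge(w+v)(A-tv)\ge(1-\sigma+v)A-tv.$$

The left side of (12) therefore exceeds the right side by at least

$$v\{\eta(1-\sigma)+\delta A-\delta t\}\ge v(1-\bar\varepsilon-2\delta t).$$

This is nonnegative. Indeed, $\Gamma^+(\bar\varepsilon)\ge1/2$ implies $(1-\bar\varepsilon)(1-\delta t)\ge1/2$, so $2\delta t\le(1-2\bar\varepsilon)/(1-\bar\varepsilon)\le1-\bar\varepsilon$.

Lemma 1 and (12) prove (b) for $(-\infty,CM]$. The other half-line follows on replacing $(y,g)$ by $(-y,-g)$.

Finally, $\Gamma$ and $\Gamma^+$ are continuous and at most $1-\varepsilon$. Taking $M$ large and $d$ small in (a) and (b) gives the breakdown bounds. ∎

### Proof of Theorem 3

Write $\Delta_z$ for the point mass at $z$. The configuration $\boldsymbol\gamma=\mathbf 0$, $q=\Delta_0$, $w=(1-\varepsilon)\Delta_0$, $\nu_0=(1-\varepsilon)G_0$ is $\varepsilon$-feasible. Hence

$$\Lambda(\varepsilon)\le\Lambda^+(\varepsilon)\le(1-\varepsilon)(1-\delta\varepsilon).\tag{13}$$

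**Part (a).** Take $Q_k\in\mathcal V_\varepsilon(P)$ and $M_k\to\infty$ along which the mass in question converges to the limit in the statement. A subscript $k$ marks quantities computed from $Q_k$, and we pass to subsequences freely.

If $D_k$ does not tend to zero, Lemma 2(ii) with arbitrarily large $M$, together with (13), gives the result. So assume $D_k\to0$. By (4), it suffices to bound the masses of $F_{Q_k}$. Fix $M_0$ with $\varepsilon+P_1(|y|>M_0)<1/2$, so that $s_k\le\bar s=2M_0$.

*Step 1: passing to limits.* The measures $\nu_{1k}=Q_{1k}\wedge P_1$ and $\nu_{0k}=Q_{0k}\wedge G_0$ have densities in $[0,1]$ with respect to $P_1$ and $G_0$. By weak compactness in $L^2$, we may assume that they converge on every measurable set to measures $\nu_1\le P_1$ and $\nu_0\le G_0$. If these have masses $1-\sigma_1$ and $1-\sigma_0$, then $(\sigma_1,\sigma_0)$ satisfies (5).

We may also assume that

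$$\boldsymbol\beta_k=\sum_{i=1}^jt_{ki}\boldsymbol\gamma_i+\mathbf r_k,$$

where $0\le j\le p$, the $\boldsymbol\gamma_i$ are orthonormal, $t_{ki}\to\infty$, $t_{k,i+1}/t_{ki}\to0$, and $\mathbf r_k$ is bounded. To see this when $\|\boldsymbol\beta_k\|\to\infty$, let $\boldsymbol\gamma_1$ be a limit of $\boldsymbol\beta_k/\|\boldsymbol\beta_k\|$, put $t_{k1}=\boldsymbol\gamma_1^{\rm t}\boldsymbol\beta_k$, and repeat with $\boldsymbol\beta_k-t_{k1}\boldsymbol\gamma_1$.

Let $\mathbf z(\mathbf x)=(\boldsymbol\gamma_i^{\rm t}\mathbf x)_{i\le j}$ and $\ell_k(\zeta)=\sum_it_{ki}\zeta_i$, so that

$$h_k(\mathbf x)=\ell_k(\mathbf z(\mathbf x))+\mathbf r_k^{\rm t}\mathbf x.$$

If $\zeta\prec\zeta'$ in the lexicographic order, then $\ell_k(\zeta')-\ell_k(\zeta)\to\infty$.

Let $\mathcal Z$ be the countable set of atoms of $\mathbf z(\mathbf x)$ under $G_1$. It is a single point when $j=0$. By a diagonal argument, the following limits exist for all $\zeta\in\mathcal Z$, with $L$ running through the integers:

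$$q(\zeta)=\lim_{L\to\infty}\lim_kQ_{1k}(|h_k-\ell_k(\zeta)|\le L),\qquad w(\zeta)=\lim_{L\to\infty}\lim_kK_k(|u+\ell_k(\zeta)|\le L).$$

For fixed $L$, the intervals attached to finitely many distinct atoms are eventually disjoint. So $q$ and $w$ have mass at most one.

*Step 2: $\nu_1(\mathbf z=\zeta)\le q(\zeta)w(\zeta)$ for $\zeta\in\mathcal Z$.* For $M\ge M_0$, let

$$E=\{\mathbf z(\mathbf x)=\zeta,\ |y|\le M,\ \sup_k|\mathbf r_k^{\rm t}\mathbf x|\le L\}.$$

Lemma 2(iii), applied to the interval with center $\ell_k(\zeta)$ and radius $L+\bar s$, gives

$$\nu_{1k}(E)\le Q_{1k}(|h_k-\ell_k(\zeta)|\le L+2\bar s)\ K_k(|u+\ell_k(\zeta)|\le L+\bar s+7M)+D_k.$$

Thus $\nu_1(E)\le q(\zeta)w(\zeta)$. Now let $L,M\to\infty$.

*Step 3: $\nu_1(\mathbf z\notin\mathcal Z)=0$.* Let $\mathbf x,\mathbf x'$ be independent with law $G_1$. For fixed $L$,

$$\sup_tG_1(\mathbf z\notin\mathcal Z,\ |h_k-t|\le L)^2\le\mathrm P\big(\mathbf z(\mathbf x)\notin\mathcal Z,\ |h_k(\mathbf x)-h_k(\mathbf x')|\le2L\big)\to0.\tag{14}$$

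The convergence holds because the difference diverges unless $\mathbf z(\mathbf x)=\mathbf z(\mathbf x')$, and a tie outside $\mathcal Z$ has probability zero.

Fix $M\ge M_0$ and a positive integer $N$. A set of points with $f_k>1/N$ and mutual distances above $14M$ has fewer than $N$ elements, since the corresponding intervals are disjoint. Taking a maximal such set, we cover $\{f_k>1/N\}$ by a union $E_k$ of at most $N$ intervals of length $28M$.

The complement of $E_k$ consists of at most $N+1$ intervals, so Lemma 2(iii) gives

$$\mathrm P(H_k\notin E_k,\ |y|\le M)\le1/N+(N+1)D_k.$$

By (14) and $\nu_{1k}\le P_1$, the $\nu_{1k}$-mass of the points with $\mathbf z\notin\mathcal Z$ and $h_k$ within $\bar s$ of $E_k$ tends to zero. Hence $\nu_1(\mathbf z\notin\mathcal Z,\ |y|\le M)\le1/N$. Now let $N,M\to\infty$.

*Step 4: the mass that does not escape.* We show that

$$\liminf_kF_{Q_k}((-\infty,M_k])\ge\sum_{\zeta\in\mathcal Z}w(\zeta)\Big\{\eta\sum_{\zeta'\preceq\zeta}q(\zeta')+\delta\,\nu_0(\mathbf z\preceq\zeta)\Big\}.\tag{15}$$

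Fix $L$ and a finite subset of $\mathcal Z$. For $\zeta$ in this subset, the events $W_k(\zeta)=\{|U+\ell_k(\zeta)|\le L\}$ are eventually disjoint.

Consider first the imputed part. On $W_k(\zeta)$ we have $h_k(\mathbf x)+U\le M_k$ whenever $h_k(\mathbf x)-\ell_k(\zeta)\le M_k-L$. The last inequality holds eventually at each $\mathbf x$ with $\mathbf z(\mathbf x)\preceq\zeta$. Since $\nu_{0k}\le Q_{0k}$, $\nu_{0k}\le G_0$ and $\nu_{0k}\to\nu_0$, its $Q_{0k}$-probability has lower limit at least $\nu_0(\mathbf z\preceq\zeta)$.

For the observed part, (3) gives

$$Q_{1k}(y\le M_k)\ge\mathrm P(h_k(\mathbf x)+U\le M_k-2\bar s)-D_k,$$

where $\mathbf x$ is drawn from $Q_{1k}$. For large $k$, the event on the right contains the disjoint events $W_k(\zeta)\cap\{|h_k(\mathbf x)-\ell_k(\zeta')|\le L\}$, for $\zeta'\preceq\zeta$ in the finite subset.

In both parts $U$ is independent of $\mathbf x$. Let $k\to\infty$, then $L\to\infty$, and then let the subset increase to $\mathcal Z$. This gives (15). The same argument bounds $\liminf_kF_{Q_k}([-M_k,M_k])$ from below by the right side of (15) with $=$ in place of $\preceq$.

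*Step 5: reduction to one direction.* For $\rho>0$, put $\varphi_\rho(\zeta)=\sum_i\rho^i\zeta_i$ and $\boldsymbol\gamma=\sum_i\rho^i\boldsymbol\gamma_i$. Then $\boldsymbol\gamma^{\rm t}\mathbf x=\varphi_\rho(\mathbf z(\mathbf x))$. For all but countably many $\rho$, the map $\varphi_\rho$ is one-to-one on $\mathcal Z$.

For such $\rho$, form a configuration from $\boldsymbol\gamma$, the images of $q$ and $w$ under $\varphi_\rho$, and $\nu_0$. By Step 2 and $\nu_1\le P_1$,

$$\min\{G_1(\boldsymbol\gamma^{\rm t}\mathbf x=\varphi_\rho(\zeta)),\ q(\zeta)w(\zeta)\}\ge\nu_1(\mathbf z=\zeta).$$

By Step 3, the right sides add up to $1-\sigma_1$. So the configuration is $\varepsilon$-feasible.

For any two points of $\mathbb R^j$, the order of their images under $\varphi_\rho$ agrees with their lexicographic order once $\rho$ is small. By dominated convergence, the sum in (8) tends to the right side of (15) as $\rho\to0$. That right side is therefore at least $\Lambda^+(\varepsilon)$. Likewise, its version with equalities is at least $\Lambda(\varepsilon)$. Changing the signs of $y$ and $\boldsymbol\beta$ handles $[-M,\infty)$.

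**Part (b).** Take an $\varepsilon$-feasible configuration and $0<\rho<(\varepsilon'-\varepsilon)/2$. Choose a finite set $S$ of atoms of $\boldsymbol\gamma^{\rm t}\mathbf x$ under $G_1$ such that

$$\sum_{z\in S}\min\{G_1(\boldsymbol\gamma^{\rm t}\mathbf x=z),\ q(z)w(z)\}\ge1-\sigma-\rho.$$

Let $\boldsymbol\beta_k=\boldsymbol\beta_0+k\boldsymbol\gamma$. This is nonzero for large $k$, so we can choose $\mathbf x_k$ with $\boldsymbol\beta_k^{\rm t}\mathbf x_k=k^3$.

Define $Q_k$ as follows. The covariates of the incomplete cases have law $\nu_0+\sigma_0\Delta_{\mathbf x_k}$. Those of the complete cases have law

$$\rho G_1+(1-\rho)\Big\{\sum_{z\in S}q(z)\,G_1(\,\cdot\mid\boldsymbol\gamma^{\rm t}\mathbf x=z)+(1-q(S))\Delta_{\mathbf x_k}\Big\}.$$

Let $Z$ equal $z\in S$ with probability $w(z)$, and equal $-k$ with the remaining probability. Let $u$ have the error law of $P$, and take $u$, $Z$ and $(\mathbf x,a)$ independent. Put

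$$y=\boldsymbol\beta_k^{\rm t}\mathbf x+(u-kZ)=\boldsymbol\beta_0^{\rm t}\mathbf x+u+k(\boldsymbol\gamma^{\rm t}\mathbf x-Z).$$

This is a model distribution, since the component $\rho G_1$ identifies the slope.

When $\boldsymbol\gamma^{\rm t}\mathbf x=Z$, the response is generated as under $P$. Hence

$$Q_{1k}\ge(1-\rho)\sum_{z\in S}q(z)w(z)\,P_1(\,\cdot\mid\boldsymbol\gamma^{\rm t}\mathbf x=z),$$

and so $\mathrm{TV}(Q_{1k},P_1)\le\sigma+2\rho$. Also $\mathrm{TV}(Q_{0k},G_0)\le\sigma_0$. Thus $Q_k\in\mathcal V_{\varepsilon'}(P)$.

As $k\to\infty$, the response tends to $+\infty$ on the components $\mathbf x=\mathbf x_k$ and $Z=-k$. On the other components, it tends to $+\infty$ where $\boldsymbol\gamma^{\rm t}\mathbf x>Z$ and to $-\infty$ where $\boldsymbol\gamma^{\rm t}\mathbf x<Z$. So the upper limits of the $F_0(Q_k)$-masses of $[-M,M]$ and $(-\infty,M]$ exceed the sums in (7) and (8), respectively, by at most $\rho$.

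Let $\rho\to0$ and take the infimum over configurations. For $[-M,\infty)$, use instead the slope $\boldsymbol\beta_0-k\boldsymbol\gamma$, the error $u+kZ$, and a point $\mathbf x_k$ with fitted value $-k^3$.

**Part (c).** If $\Lambda^+(\varepsilon)>\tau^*$, then $\varepsilon<1/2$ by (13). By (a), for some $M$ both half-lines have $F_Q^*$-mass above $\tau^*$ throughout $\mathcal V_\varepsilon(P)$. So $|T_\tau(F^*_Q)|\le M$ there.

For the upper bound, note that multiplying $w$ by $1-\rho$ increases $\sigma$ by at most $\rho$. Hence $\Lambda^+(\varepsilon+\rho)\le(1-\rho)\Lambda^+(\varepsilon)$. Given $\varepsilon'>\varepsilon_\tau^{\rm opt}$, there is therefore $\varepsilon<\varepsilon'$ with $\Lambda^+(\varepsilon)<\tau^*$.

By (b), for every $M$ the set $\mathcal V_{\varepsilon'}(P)$ contains a model distribution whose $\tau$-quantile is at least $M$ (if $\tau^*=\tau$) or at most $-M$ (if $\tau^*=1-\tau$). A Fisher consistent functional is thus unbounded on $\mathcal V_{\varepsilon'}(P)$. ∎

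### Proof of Corollary 1

Consider an $\varepsilon$-feasible configuration with $\varepsilon<\varepsilon_c$, and suppose that $\boldsymbol\gamma\ne\mathbf 0$. Let $r_z=\min\{G_1(\boldsymbol\gamma^{\rm t}\mathbf x=z),q(z)w(z)\}$ and $t=\max_z\sqrt{r_z}\le\sqrt c$.

By the Cauchy–Schwarz inequality, $\sum_z\sqrt{r_z}\le1$. Hence $1/2<1-\sigma=\sum_zr_z\le t$, which forces $c>1/4$. Moreover,

$$1-\sigma\le t^2+(1-t)^2\le c+(1-\sqrt c)^2=1-\varepsilon_c.$$

This contradicts $\sigma\le\varepsilon<\varepsilon_c$.

So $\boldsymbol\gamma=\mathbf 0$ and $w(0)\ge q(0)w(0)=1-\sigma$. The sum in (7) is then at least $(1-\sigma)\{\eta+\delta(1-\sigma_0)\}$. Lemma 1 with $t=0$, together with (13), gives the formula. Theorem 3(a) gives the breakdown bound. ∎

### Proof of Corollary 2

With $\lambda=0$ we have $0<\varepsilon_4<1/2$ and $\Gamma^+(\varepsilon_4)=\tau^*$. Take $\beta_0=1$, any error law, and one binary covariate with

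$$G_1(x=1)=\pi_1=\min(\varepsilon_4,1/\kappa),\qquad G_0(x=1)=\kappa\pi_1.$$

Then $G_0\le\kappa G_1$. Let $\gamma=1$, $q=\Delta_0$ and $w=(1-\varepsilon_4)\Delta_0$. Obtain $\nu_0$ from $G_0$ by removing mass $\min(\varepsilon_4,1-\kappa\pi_1)$ at $x=0$.

This configuration is $\varepsilon_4$-feasible, and the sum in (8) equals

$$(1-\varepsilon_4)\{\eta+\delta(1-\kappa\pi_1-\varepsilon_4)_+\}=\Gamma^+(\varepsilon_4).$$

Thus $\varepsilon_\tau^{\rm opt}\le\varepsilon_4$. The reverse inequality follows from Theorems 1(a), 2 and 3(c), applied with a regression functional that returns the true slope at each model distribution. ∎

### Proof of Proposition 1

Let $\sigma,\sigma_0$ be as in (5), and let $\xi=P_1(|y|>M)$. Choose $t_0$ with $K(|u+t_0|\le L)\ge1-b$. The event $\{|y|\le M,\ |y-h(\mathbf x)+t_0|\le L\}$ has $P_1$-probability at least $1-b-\sigma-\xi$, and on it $|h(\mathbf x)-t_0|\le M+L$. By O,

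$$Q_0(|h-t_0|\le M+L)\ge1-\sigma_0-\lambda-\kappa(b+\varepsilon+\xi).$$

So the set $\{|y|\le M+2L\}$ has $F_Q$-mass at least

$$\eta(1-\sigma-\xi)+\delta(1-b)\{1-\sigma_0-\lambda-\kappa(b+\varepsilon+\xi)\}.$$

Use $\delta\sigma_0\le\delta\varepsilon+\eta(\varepsilon-\sigma)$ and let $M\to\infty$. ∎

## References

Andrews, D. W. K. 1997. A conditional Kolmogorov test. *Econometrica* 65:1097–128.

Bianco, A. M., G. Boente, W. González-Manteiga, and A. Pérez-González. 2020. Robust location estimators in regression models with covariates and responses missing at random. *Journal of Nonparametric Statistics* 32:915–39.

Cantoni, E., and X. de Luna. 2020. Semiparametric inference with missing data: Robustness to outliers and model misspecification. *Econometrics and Statistics* 16:108–20.

Davies, P. L., and U. Gather. 2005. Breakdown and groups. *The Annals of Statistics* 33:977–1035.

Donoho, D. L., and R. C. Liu. 1988. The "automatic" robustness of minimum distance functionals. *The Annals of Statistics* 16:552–86.

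Efron, B., and C. Morris. 1971. Limiting the risk of Bayes and empirical Bayes estimators, Part I: The Bayes case. *Journal of the American Statistical Association* 66:807–15.

Gervini, D., and V. J. Yohai. 2002. A class of robust and fully efficient regression estimators. *The Annals of Statistics* 30:583–616.

He, X., and D. G. Simpson. 1993. Lower bounds for contamination bias: Globally minimax versus locally linear estimation. *The Annals of Statistics* 21:314–37.

Lions, P.-L. 1984. The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. *Annales de l'Institut Henri Poincaré, Analyse non linéaire* 1:109–45.

Mili, L., and C. W. Coakley. 1996. Robust estimation in structured linear regression. *The Annals of Statistics* 24:2593–607.

Molina, J., M. Sued, M. Valdora, and V. J. Yohai. 2017. Robust doubly protected estimators for quantiles with missing data. arXiv:1707.01951.

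Müller, C. H. 1995. Breakdown points for designed experiments. *Journal of Statistical Planning and Inference* 45:413–27.

Müller, U. U. 2009. Estimating linear functionals in nonlinear regression with responses missing at random. *The Annals of Statistics* 37:2245–77.

Rubin, D. B. 1976. Inference and missing data. *Biometrika* 63:581–92.

Statti, F., M. Sued, and V. J. Yohai. 2018. High breakdown point robust estimators with missing data. *Communications in Statistics – Theory and Methods* 47. doi:10.1080/03610926.2017.1388396.

Sued, M., and V. J. Yohai. 2013. Robust location estimation with missing data. *Canadian Journal of Statistics* 41:111–32.

Yohai, V. J. 1987. High breakdown-point and high efficiency robust estimates for regression. *The Annals of Statistics* 15:642–56.
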